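\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem,mdframed,graphicx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\aname}{\textsf{FedPoU}}
\newcommand{\bal}{\textsf{Balance}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\bf \aname: Federated Linear Regression with Near-Linear Communication under Arbitrary Heterogeneity}
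\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear model in $d$ dimensions is specified by $d$ numbers. Yet when the training data are split arbitrarily among clients, the best known protocols for matching its loss exchange about $d^2$ bits in the worst case, even for two clients. Known near-linear bounds require either a well-conditioned problem or clients with similar data. We show that neither is needed if the learned predictor may be nonlinear. Our protocol, \aname, gives a server that holds no data a single predictor whose squared loss on the pooled data exceeds that of the best linear model of norm at most $R$ by at most $\epsilon$. With $K$ clients it uses $\Ot(K^2d)$ bits and $\Ot(K)$ rounds, with only polylogarithmic dependence on $R$, $1/\epsilon$ and the number of examples $n$. For every fixed $K$, this determines the communication complexity of agnostic linear regression to be $d$, up to polylogarithmic factors. The main tool is a partition of unity of the feature space such that, on each piece, one client's second-moment matrix is a good preconditioner for the pooled one. The clients find it by exchanging matrix--vector products and histograms of two-dimensional embeddings. We also obtain near-linear communication in $d$ for Lipschitz convex losses, and excess population risk $\Ot(Kd/n)$ for the squared loss.
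\end{abstract}

\section{Introduction}
\label{sec:intro}
Learning with linear models means finding a predictor whose loss on examples $(x_1,y_1),\ldots,(x_n,y_n)$ is close to
\begin{align}
\label{eq:basic}
\min_{w\in\R^d,\ \|w\|\le R}\ \frac1n\sum_{i=1}^n \ell\big(\ip{w}{x_i},y_i\big),
\end{align}
where $\ell$ is convex in its first argument. Least squares, logistic regression and the training of a linear layer on fixed features all have this form.

In federated learning (FL), the examples are held by $K$ clients who communicate with a server \cite{mcmahan}, and the clients' datasets may be unrelated. Balcan, Blum, Fine and Mansour \cite{balcan} asked how many bits are needed to learn one predictor that does well on the pooled data. In their study of classification they pointed out a basic gap: generic protocols send about $d$ examples of $d$ bits each, while the generic lower bound is $\Omega(d)$ bits. To our knowledge, the same gap has remained open for least squares. The best general upper bound is $\Ot(Kd+d^2)$ bits \cite{ghadiri}, which improves on $\Ot(Kd^2)$ \cite{vww}. Three obstacles stand in the way of removing the quadratic term.

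\noindent{\bf [C1]:} A summary from which the server can solve (\ref{eq:basic}) alone, such as a second-moment matrix or a spanning set of examples, has about $d^2$ entries.

\noindent{\bf [C2]:} Gradient methods send $d$ numbers at a time, but their number of rounds is polynomial in the {\em condition number}. Preconditioning with one client's data helps when the clients are similar \cite{dane,disco}. Under arbitrary {\em heterogeneity}, the polynomial dependence is unavoidable for a broad class of such methods \cite{as}.

\noindent{\bf [C3]:} One may try to separate the regions where the clients differ and fit a model on each. The predictor is not told which client a point came from, so the regions must be {\em public and short to describe}. Moreover, cutting out a region changes every client's second-moment matrix, which can create new differences.

\noindent We therefore ask:
\begin{mdframed}
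\centering
{\em Can clients with arbitrary data match the loss of the best linear model using a number of bits that is nearly linear in $d$?}
\end{mdframed}
We show that they can. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We develop \aname, which matches the best linear model in squared loss up to error $\epsilon$ using {\bf $\Ot(K^2d)$ bits and $\Ot(K)$ rounds} (Theorem \ref{thm:main}). The dependence on $R$ and $1/\epsilon$ is polylogarithmic. For fixed $K$ the bit complexity is {\bf optimal up to polylogarithmic factors} (Theorem \ref{thm:lower}).
\item The protocol rests on a {\bf spectral partition of unity} (Theorem \ref{thm:partition}), which is computed without looking at the labels.
\begin{itemize}[leftmargin=*]
\item For {\bf [C1]}, no matrix is ever sent. The clients compare their data through histograms of {\bf two-dimensional embeddings}, each defined by polylogarithmically many vectors.
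\item For {\bf [C2]}, each piece of the partition has a client whose own data precondition the pooled data to {\bf condition number $\Oo(\log K)$}.
\item For {\bf [C3]}, we {\bf at most halve} the weight of a point in each phase, and halve a regularizer at the same time. The errors of successive phases then add, and do not compound.
\end{itemize}
\item We extend the guarantee to {\bf Lipschitz convex losses} (Corollary \ref{cor:lip}), and show that the output {\bf generalizes} at the rate $\Ot(Kd/n)$ for the squared loss (Corollary \ref{cor:pop}).
\end{itemize}

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\preceq$ for the positive semidefinite order, and $\mathbb{B}$ for the unit ball of $\R^d$. The indicator of a set $c$ is $\mathbf 1_c$, and $f_w(x)\coloneqq\ip{w}{x}$. The symbol $\Ot(\cdot)$ hides a fixed polynomial in $\log\big(dnR\beta/(\alpha\epsilon\delta)\big)$, where $\delta$ is the failure probability and $\alpha,\beta$ are the constants of Assumption \ref{ass:curv}.

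\section{Problem}
\label{sec:problem}
There are $K$ clients, and a server that holds no data. Each client has a finite multiset of examples $(x,y)$, and there are $n$ examples in total. Let $\mu_k$ be the measure that puts mass $1/n$ on each example of client $k$, and let $\mu\coloneqq\sum_k\mu_k$. Given $R\ge1$ and $\epsilon,\delta\in(0,1/2]$, the server must output a function $f:\mathbb B\to\R$ such that, with probability at least $1-\delta$,
\begin{align}
\label{eq:goal}
L(f)\le \min_{\|w\|\le R}L(f_w)+\epsilon,\qquad\text{where}\quad L(f)\coloneqq\int\ell(f(x),y)\dd\mu .
\end{align}
The argument of $f$ is the feature vector alone, so keeping a separate model at each client is not a solution. This is the agnostic, center version of the model of \cite{balcan}, for a real-valued loss. We assume $2\le K\le d$, since for $K>d$ the quadratic term in $\Ot(Kd+d^2)$ is dominated anyway.

\begin{rem}[Comparison to \cite{vww,ghadiri}]
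\label{rem:compare}
The protocols of \cite{vww,ghadiri} are {\em proper}: they return a coefficient vector. The $\Omega(d^2)$ lower bound of \cite{vww} concerns proper protocols with a relative-error guarantee, which must solve consistent systems exactly. It does not apply to (\ref{eq:goal}), where $f$ may be nonlinear and a small additive error is allowed. Our predictor is a mixture of linear models with input-dependent weights. It does not recover the minimizer of (\ref{eq:basic}).
\end{rem}

\subsection{Examples}
{\bf Least squares.} Let $\ell(z,y)=(z-y)^2/2$ with $|y|\le1$, and let $\sigma$ be the smallest nonzero eigenvalue of $\int xx^\top\dd\mu$. The minimum-norm least-squares solution has norm at most $\sigma^{-1/2}$. With $R=\sigma^{-1/2}$, the benchmark in (\ref{eq:goal}) is thus the unconstrained optimum, and a cost polylogarithmic in $R$ is polylogarithmic in $1/\sigma$.

\medskip\noindent
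{\bf Lipschitz losses.} For the logistic, hinge and absolute losses, we compete with all linear models whose predictions have root mean square at most $B$. Unlike the norm of $w$, this quantity is unchanged by invertible linear transformations of the features. Our cost is polynomial in $B/\epsilon$ and remains polylogarithmic in $R$.

\paragraph{Related work.} Table \ref{tab:compare} lists the known ways of achieving (\ref{eq:goal}) for least squares. Each of the earlier ones has one of the following costs:
\begin{itemize}[leftmargin=*]
\item[--] communication quadratic in $d$ \cite{vww,ghadiri};
\item[--] a number of rounds polynomial in $R/\epsilon$ or in the condition number \cite{nesterov,as};
\item[--] an assumption that the clients' Hessians are close \cite{dane,disco}.
\end{itemize}
\aname\ has none of these costs, but its dependence on $K$ is quadratic. It improves on \cite{ghadiri} by a polynomial factor whenever $K\le d^{1/2-c}$ for a constant $c>0$. Appendix \ref{app:related} discusses further work and the sources of the techniques we use.

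\begin{table}[t]
\centering
\caption{Protocols for least squares. The bit length of the inputs in \cite{vww,ghadiri} is counted as a logarithmic factor. ``Similar'' means that the clients' Hessians agree up to a small constant factor.}
\label{tab:compare}
\medskip
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{\begin{tabular}{|c|c|c|c|c|}
\hline
\bf PROTOCOL & \bf CLIENTS & \bf OUTPUT & \bf ROUNDS & \bf TOTAL BITS\\ \hline\hline
Sending second moments \cite{vww} & Arbitrary & Linear & $\Oo(1)$ & $\Ot(Kd^2)$\\ \hline
Leverage-score sampling \cite{ghadiri} & Arbitrary & Linear & $\Ot(1)$ & $\Ot(Kd+d^2)$\\ \hline
Accelerated gradient \cite{nesterov} & Arbitrary & Linear & $\Oo(R/\sqrt\epsilon)$ & $\Ot(KdR/\sqrt\epsilon)$\\ \hline
Local preconditioning \cite{dane,disco} & Similar & Linear & $\Ot(1)$ & $\Ot(Kd)$\\ \hline
\aname\ (Theorem \ref{thm:main}) & Arbitrary & Mixture & $\Ot(K)$ & $\Ot(K^2d)$\\ \hline
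Lower bound (Theorem \ref{thm:lower}) & Even identical & Any & Any & $\Omega(d\log(1/\epsilon))$\\ \hline
\end{tabular}}
\end{table}

\section{Preliminaries}
\label{sec:prelim}
This section fixes the cost model, the assumptions, and the object that the protocol constructs.

\begin{defn}[Bit and Round Complexity]
The server has a separate channel to each client. In a round, it sends messages to any clients it chooses and receives their replies. The bit complexity is the worst-case total length of all messages in both directions, so a broadcast is charged $K$ times. The parties know the problem parameters, and their local computation is exact. Our protocol uses only private randomness.
\end{defn}

\begin{assump}[Normalization]
\label{ass:norm}
Every example has $x\in\mathbb B$, $\ell(\cdot,y)\ge0$ and $\ell(0,y)\le1$.
\end{assump}

\begin{assump}[Curvature of the Scalar Loss]
\label{ass:curv}
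For every label $y$, the function $z\mapsto\ell(z,y)$ on $\R$ is $\alpha$-strongly convex and has a $\beta$-Lipschitz derivative, where $0<\alpha\le1\le\beta$.
\end{assump}
Assumption \ref{ass:curv} concerns a function of one variable and holds for least squares with $\alpha=\beta=1$. It does not restrict the conditioning of (\ref{eq:basic}). We assume nothing about how the labels arise or how the clients are related. For example, two clients may hold the same point with different labels.

A {\em gate} is a function $\theta:\mathbb B\to[0,1]$. It is {\em public} if every party can evaluate it. The masses and second moments of a gate are
\begin{align*}
m_k(\theta)\coloneqq\int\theta(x)\dd\mu_k,\qquad S_k(\theta)\coloneqq\int\theta(x)\,xx^\top\dd\mu_k,\qquad m\coloneqq\sum_km_k,\qquad S\coloneqq\sum_kS_k .
\end{align*}
These are linear in $\theta$, and $0\preceq S_k(\theta)\preceq m_k(\theta)I$. If $\theta$ is public, client $k$ can compute $m_k(\theta)$ and $S_k(\theta)$ locally. Throughout, we let
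\[
\Lambda\coloneqq2\big(\lfloor\log_2K\rfloor+1\big).
\]

\begin{defn}[Spectral Partition of Unity]
\label{def:pou}
A $(\lambda,\rho)$-partition consists of public gates $\theta_0,\ldots,\theta_M$ that sum to $1$ on $\mathbb B$ and satisfy $m(\theta_0)\le\rho$. In addition, each $j\ge1$ has a {\em leader} $k_j$ and a number $b_j>0$ such that the matrix $N_j\coloneqq b_jS_{k_j}(\theta_j)+\lambda I$ satisfies
\begin{align}
\label{eq:sandwich}
\frac1{4\Lambda}N_j\ \preceq\ S(\theta_j)+2\lambda I\ \preceq\ 4N_j .
\end{align}
\end{defn}
The matrix $N_j$ is known to the leader and is never transmitted. By (\ref{eq:sandwich}), it is a good preconditioner for regression on the pooled data weighted by $\theta_j$.

\section{Federated regression algorithms}
\label{sec:alg}
We begin with the cost that no protocol can avoid and with two natural approaches that fall short of it. We then describe \aname.

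\subsection{A lower bound and candidate approaches}

\begin{theorem}[Lower Bound]
\label{thm:lower}
Let $\ell(z,y)=(z-y)^2/2$ and $R\ge\sqrt d$. Any protocol that achieves (\ref{eq:goal}) with probability at least $1/2$ on all inputs with $x\in\mathbb B$ and $|y|\le1$ has bit complexity at least $\frac d2\log_2\frac1{\pi e\epsilon}-2$. This holds even with shared randomness.
\end{theorem}
The proof, in Appendix \ref{app:lower}, is a standard volume argument. To approach this bound, we need a partition of unity that is cheap to find.

The first candidate is the partition by density ratios of the feature marginals, $\theta_k=\mathrm d\mu_k/\mathrm d\mu$, as used in multiple-source adaptation \cite{mmr}. It satisfies $S(\theta_k)=S_k(1)$, so client $k$ is an exact preconditioner for piece $k$. But these gates record who owns each point, and their description grows with $n$.

The second candidate is spectral outlier removal \cite{dkklms,dhl,gssv}. One fixes a leader and deletes regions until the pooled second moment is dominated by the leader's {\em original} matrix. However, a deleted region also contains some of the leader's points. Ignoring these points costs accuracy in proportion to their mass. Deleting them shrinks the leader's matrix, so that domination can fail again. Our construction avoids both problems.

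\subsection{Federated regression algorithm: \aname}
The construction takes a leftover mass $\rho\in(0,1/2]$, a number of phases $J\ge1$, and the failure probability $\delta$. From these we set
\begin{align}
\label{eq:params}
\lambda=2^{-J},\quad E=\Big\lceil2K\ln\frac1\rho\Big\rceil,\quad \bar M=\frac{E\Lambda}2,\quad \eta=\frac1{4\Lambda J},\quad h=\frac\eta{22},\quad s=\Big\lceil\frac2{h^2}\Big\rceil .
\end{align}
We let $T$ be the least positive integer with $2(d+T)e^{-h^2T}\le\delta/(J\bar M)$, so that $T=\Oo\big(h^{-2}\log\frac{dJ\bar M}{h\delta}\big)$.

Fix a leader $k$ and thresholds $0<a<b$. We want a gate on which the pooled second moment lies between $a$ and $b$ times that of the leader. The two possible violations are measured by
\begin{align}
\label{eq:Q}
Q_1(\theta)\coloneqq S(\theta)-bS_k(\theta),\qquad Q_2(\theta)\coloneqq aS_k(\theta)-S(\theta).
\end{align}
Keeping only the points whose density ratio $\mathrm d\mu/\mathrm d\mu_k$ lies in $[a,b]$ would make both matrices negative semidefinite. Much less is needed to control $\tr(W_1Q_1)$ and $\tr(W_2Q_2)$ for one given pair $W_1,W_2\succeq0$. These traces depend on $x$ only through the embedding $(x^\top W_1x,\,x^\top W_2x)\in\R^2$. It is therefore enough to use the density ratio of this embedding, which can be read off from small histograms.

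\begin{algorithm}[t]
\caption{$\bal(\theta,k,a,b,N)$}
\label{alg:balance}
\begin{algorithmic}[1]
\State {\bf Input:} public gate $\theta$, leader $k$, thresholds $a<b$, matrix $N\succ0$ held by the leader
\For{$t=1$ to $T$}
\State For $i=1,2$, let $Z_i^t=N^{-1/2}\big(\sum_{t'<t}Q_i(\theta\chi_0^{t'})\big)N^{-1/2}$ \Comment{never formed explicitly}
\State The leader draws $g_1,\ldots,g_s$ independently and uniformly from $\{\pm1\}^d$
\State \texttt{Probes:} compute and broadcast $\tilde v_{i,u}$ within distance $h$ of $v_{i,u}=N^{-1/2}e^{hZ_i^t/2}g_u$
\State \texttt{Embedding:} $\phi_i(x)=\big\lfloor\frac1s\sum_{u=1}^s\ip{\tilde v_{i,u}}{x}^2\big\rfloor_h$; the {\em cells} are the level sets of $(\phi_1,\phi_2)$
\State \texttt{Histograms:} each client $k'$ sends $m_{k'}(\theta\mathbf 1_c)$ for every cell $c$
\State \texttt{Marks:} the server declares $c$ $\begin{cases}\text{high}&\text{if } m(\theta\mathbf 1_c)>b\,m_k(\theta\mathbf 1_c)\\ \text{low}&\text{if } m(\theta\mathbf 1_c)<a\,m_k(\theta\mathbf 1_c)\\ \text{balanced}&\text{otherwise}\end{cases}$
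\State Let $\chi_+^t,\chi_-^t,\chi_0^t$ be the indicators of the high, low and balanced cells
\EndFor
\State {\bf Return:} $(\tau_+,\tau_-,\tau_0)=\frac1T\sum_{t=1}^T(\chi_+^t,\chi_-^t,\chi_0^t)$
\end{algorithmic}
\end{algorithm}

The subroutine \bal\ (Algorithm \ref{alg:balance}) chooses a sequence of such embeddings by matrix multiplicative weights, sketches them by random projection as in \cite{ak}, and averages the resulting gates. In Step 6, $\lfloor z\rfloor_h$ denotes the largest element of $\{0,1,1+h,(1+h)^2,\ldots\}$ that does not exceed $z$. The probes in Step 5 are computed from distributed matrix--vector products (Lemma \ref{lem:cost}). The subroutine achieves $Q_i(\theta\tau_0)\preceq\eta N$ for $i=1,2$, provided that $S(\theta)\preceq2N$ holds at the start.

\begin{algorithm}[t]
\caption{Federated regression algorithm: \aname}
\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Initialize:} $\theta_0\equiv1$, $M=0$
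\For{$E$ epochs, stopping early if $m(\theta_0)=0$}
\State Choose a leader $k$ that maximizes $m_k(\theta_0)$, and set $\psi\gets\theta_0$
\While{$m(\psi)>0$} \Comment{one {\em pass}}
\State $a\gets m(\psi)/(2m_k(\psi))$,\quad $b\gets2\Lambda a$,\quad $\theta\gets\psi$,\quad $\psi\gets0$
\For{$p=0$ to $J-1$} \Comment{one {\em phase}}
\State $(\tau_+,\tau_-,\tau_0)\gets\bal\big(\theta,k,a,b,\ bS_k(\theta)+2^{-p}I\big)$
\State $\psi\gets\psi+\theta\tau_-/2$, and then $\theta\gets\theta(1+\tau_0)/2$
\EndFor
\State $M\gets M+1$,\quad $\theta_M\gets\theta$,\quad $N_M\gets bS_k(\theta)+\lambda I$,\quad $\theta_0\gets\theta_0-\theta$
\EndWhile
\EndFor
\State For $j=1,\ldots,M$, compute $w_j$ by running (\ref{eq:pgd}) from $w=0$
\State {\bf Return:} $f(x)=\sum_{j=1}^M\theta_j(x)\ip{w_j}{x}$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} lists the full protocol. In the first phase of a pass, the requirement $S(\theta)\preceq2N$ holds because $N\succeq I$. Each phase then halves the regularizer and replaces $\theta$ by the average of $\theta$ and $\theta\tau_0$. Since $Q_i$ is linear, this halves the old violation. Since no weight drops by more than half, the leader's matrix at most halves as well. The violation, measured relative to that matrix, therefore grows by only $\eta$ per phase.

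Weight removed from high cells contains little of the leader's mass, and it stays in $\theta_0$ for later epochs. Weight removed from low cells is collected in $\psi$ and processed again with smaller thresholds. In this way each epoch assigns at least half of the leader's remaining mass to new pieces.

\begin{theorem}[Spectral Partition of Unity]
\label{thm:partition}
For any datasets with features in $\mathbb B$, Steps 1--12 of Algorithm \ref{alg:main} produce a $(2^{-J},\rho)$-partition with $M\le\bar M$, with probability at least $1-\delta$. They do not use the labels. For a fixed polynomial $P$ in $J$ and $\log(dn/(\rho\delta))$, they use at most $K^2dP$ bits and $KP$ rounds, and the gates are described by at most $KdP$ bits.
\end{theorem}
The proof is in Appendix \ref{app:partition}. Given the partition, Step 13 fits one linear model per piece by preconditioned gradient descent:
\begin{align}
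\label{eq:pgd}
w\gets w-(4\beta N_j)^{-1}\nabla F_j(w),\qquad F_j(w)\coloneqq\int\theta_j(x)\,\ell(\ip wx,y)\dd\mu+\alpha\lambda\|w\|^2 .
\end{align}
In each iteration, every client sends its part of the gradient and the leader applies $N_j^{-1}$.

\section{Main result: Communication complexity of \aname}
\label{sec:main}

\begin{theorem}[Guarantee for \aname]
\label{thm:main}
Let Assumptions \ref{ass:norm} and \ref{ass:curv} hold. Run Algorithm \ref{alg:main} with $\rho=\epsilon/(6R^2)$, $J=\lceil\log_2(3\bar MR^2/\epsilon)\rceil$, and $\Ot(\beta/\alpha)$ iterations of (\ref{eq:pgd}) per piece. With probability at least $1-\delta$, the output satisfies
\begin{align}
\label{eq:main}
L(f)+\frac\alpha2\int(f-f_w)^2\dd\mu\ \le\ L(f_w)+\epsilon\qquad\text{for all } \|w\|\le R .
\end{align}
The protocol uses $\Ot(K^2d\,\beta/\alpha)$ bits and $\Ot(K+\beta/\alpha)$ rounds, and $f$ is described by $\Ot(Kd)$ bits.
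\end{theorem}
No measure of heterogeneity appears in these bounds. The only condition number that enters polynomially is that of the scalar loss. For least squares it equals one, and Theorems \ref{thm:lower} and \ref{thm:main} give the following.

\begin{cor}[Least Squares]
\label{cor:ls}
Fix $K$ and let $\delta=1/3$. Suppose that $R\ge\sqrt d$ and $\epsilon\le1/20$, and that $R$, $1/\epsilon$ and $n$ are at most $2^{\mathrm{polylog}(d)}$. For the squared loss, the bit complexity of (\ref{eq:goal}) is at least $\Omega(d)$ and at most $d\cdot\mathrm{polylog}(d)$. The upper bound is attained in $\mathrm{polylog}(d)$ rounds.
\end{cor}
Losses without curvature can be handled by smoothing and by regularizing the predictions.

\begin{cor}[Lipschitz Losses]
\label{cor:lip}
Let Assumption \ref{ass:norm} hold, let $\ell(\cdot,y)$ be convex and $1$-Lipschitz, and let $1\le B\le R$. With $\Ot(K^2dB^2/\epsilon^2)$ bits, the server obtains $f$ such that, with probability at least $1-\delta$, we have $L(f)\le L(f_w)+2\epsilon$ for all $w$ with $\|w\|\le R$ and $\int f_w^2\dd\mu\le B^2$.
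\end{cor}
A nonlinear predictor could in principle do well by memorizing its training data. The short description of $f$ rules this out, and the second term of (\ref{eq:main}) gives a fast rate.

\begin{cor}[Population Risk]
\label{cor:pop}
Let $\ell(z,y)=(z-y)^2/2$. Suppose that all examples are independent and that client $k$ draws $n/K$ of them from a distribution $\mathcal D_k$ on $\mathbb B\times[-1,1]$. Let $L_{\mathcal D}$ be the expected loss under $\mathcal D=\frac1K\sum_k\mathcal D_k$. Run \aname\ with $\epsilon=1/n$, and let $\bar f$ be its output clipped to $[-1,1]$. For any fixed $w$ with $\|w\|\le R$ and $|f_w|\le1$ almost surely under $\mathcal D$, with probability at least $1-2\delta$,
\[
L_{\mathcal D}(\bar f)\le L_{\mathcal D}(f_w)+\Ot(Kd/n).
\]
\end{cor}
For fixed $K$, this is the usual centralized rate $d/n$ up to logarithmic factors. It is obtained with $\Ot(d)$ bits for arbitrary $\mathcal D_1,\ldots,\mathcal D_K$, and the linear model need not be well specified. Theorem \ref{thm:main} and Corollaries \ref{cor:lip} and \ref{cor:pop} are proved in Appendix \ref{app:main}.

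\section{Conclusion and limitations}
We showed that a fixed number of clients with arbitrary data can match the best linear model in squared loss with communication nearly linear in the dimension, which is optimal up to polylogarithmic factors. The protocol uses the differences between the clients' second moments to split the feature space, until one client can precondition each piece.

The result is theoretical. The hidden power of the logarithm is large, and we report no experiments. We do not know whether the factor $K^2$ can be reduced to $K$. We also do not prove that a nonlinear output is necessary for interactive protocols at polylogarithmic precision. Finally, for losses without curvature our cost is polynomial in $1/\epsilon$.

\newpage
\section*{Appendix}
\appendix

\section{Related work}
\label{app:related}
\paragraph{Distributed learning.} Communication-efficient learning from arbitrarily partitioned data was studied in \cite{balcan,daume} and later in \cite{klmy,bkms}, for classification. For halfspaces, the protocol of \cite{daume} sends $\Oo(d^2\log(1/\epsilon))$ words. That of \cite{bkms} sends $\Oo(d\log d\log|U|)$ bits over a domain $U$, which is again quadratic on a grid. Improper learning is known to help in this model \cite{balcan,klmy}. The closest precedent is the result of \cite{balcan} that two parties can learn parities improperly with $\Oo(d)$ bits, while proper learning needs $\Omega(d^2)$. There, each party's hypothesis depends on its private data, and the authors note that the method does not carry over to a center or to more parties. Our predictor is public.

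\paragraph{Distributed regression.} The bit complexity of computing a least-squares solution is studied in \cite{vww,ghadiri} (see Remark \ref{rem:compare}). A quadratic memory lower bound for one-pass streaming regression appears in \cite{dks}. Round lower bounds for methods built from local gradients and Hessians appear in \cite{as}. All of these concern algorithms that output a vector. Using one client's Hessian as a preconditioner, as in (\ref{eq:pgd}), follows \cite{dane,disco}. Those works derive the required similarity from assumptions on the data, whereas Theorem \ref{thm:partition} constructs it.

\paragraph{Gating and filtering.} Our output is a mixture of experts \cite{jacobs}. Combining predictors with weights given by source densities is due to \cite{mmr}, and \cite{cmsz} estimates such weights by classifying the source. The closest predecessor of Theorem \ref{thm:partition} that we know is \cite{gssv}, which rejects points until the moments of one distribution are dominated by those of another. That work is centralized, builds on filtering in robust statistics \cite{dkklms}, and compares with the unfiltered reference distribution. We need the same gate on both sides of (\ref{eq:sandwich}), gates that cover nearly all of the mass, and near-linear communication.

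\paragraph{Techniques.} Matrix multiplicative weights with sketched exponentials is from \cite{ak}, and \cite{dhl} uses it to score outliers. Estimating density ratios on the cells of a partition chosen against a family of tests is the idea of multicalibrated importance weights \cite{grsw}. Geometrically decreasing regularizers are used in spectral sparsification \cite{klmms}. Deriving a fast rate from an inequality such as (\ref{eq:main}) is the offset argument of \cite{lrs}. The step we believe to be new is the averaging of gates in Lemma \ref{lem:pass}, which lets the reference matrix change together with the gate.

\section{Useful lemmas}
\begin{lem}[Golden--Thompson \cite{bhatia}]
\label{lem:gt}
For real symmetric matrices $X,Y$, we have $\tr e^{X+Y}\le\tr(e^Xe^Y)$.
\end{lem}

\begin{lem}[Bernstein \cite{blm}]
\label{lem:bern}
Let $Y_1,\ldots,Y_n$ be independent, with $|Y_i-\Ebb Y_i|\le c$ and $\frac1n\sum_i\mathrm{Var}(Y_i)\le v$. With probability at least $1-e^{-t}$, we have $\frac1n\sum_i(\Ebb Y_i-Y_i)\le\sqrt{2vt/n}+2ct/(3n)$.
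\end{lem}

\begin{lem}
\label{lem:sketch}
Let $g_1,\ldots,g_s$ be independent and uniform on $\{\pm1\}^d$. For every $z\in\R^d$, the average $\hat q=\frac1s\sum_u\ip{g_u}{z}^2$ satisfies $\Ebb\hat q=\|z\|^2$ and $\Ebb\big|\hat q-\|z\|^2\big|\le\sqrt{2/s}\,\|z\|^2$.
\end{lem}
\begin{proof}
We have $\Ebb\ip{g_u}z^2=\|z\|^2$ and $\Ebb\ip{g_u}z^4=3\|z\|^4-2\sum_iz_i^4$. Hence $\mathrm{Var}(\hat q)\le2\|z\|^4/s$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
Draw $y$ uniformly from $[-1,1]^d$. Give every client the examples $(\mathbf e_1,y_1),\ldots,(\mathbf e_d,y_d)$, where the $\mathbf e_i$ are the standard basis vectors. The model $w=y$ has norm at most $\sqrt d$ and zero loss. Hence (\ref{eq:goal}) holds only if $y$ is within distance $\sqrt{2\epsilon d}$ of $(f(\mathbf e_1),\ldots,f(\mathbf e_d))$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so a fixed $f$ succeeds with probability at most $(\pi e\epsilon)^{d/2}$ over $y$.

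By averaging, we can fix all random coins so that the protocol succeeds with probability at least $1/2$ over $y$. If it uses at most $C$ bits, the server has at most $2^{C+1}$ possible outputs. Thus $2^{C+1}(\pi e\epsilon)^{d/2}\ge1/2$, which is the claimed bound. \qed

\section{Proof of Theorem \ref{thm:partition}}
\label{app:partition}
The proof has four steps. We account for the mass, analyze one call of \bal, analyze one pass, and count the bits. The first and last steps hold for every outcome of the randomness.

\begin{lem}[{\bf Mass Accounting}]
\label{lem:mass}
In every execution of Algorithm \ref{alg:main}, the functions $\theta_0,\ldots,\theta_M$ are gates that sum to $1$, and at the end $M\le\bar M$ and $m(\theta_0)\le\rho$. Moreover, $b\,m_k(\theta)\le\Lambda$ throughout each pass.
\end{lem}
\begin{proof}
The gates returned by \bal\ satisfy $\tau_++\tau_-+\tau_0=1$. Summing the inequalities that define the marks over cells, and averaging over $t$, gives
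\begin{align}
\label{eq:marks}
m(\theta\tau_+)\ge b\,m_k(\theta\tau_+),\qquad m(\theta\tau_-)\le a\,m_k(\theta\tau_-).
\end{align}
Consider a pass that starts from $\psi$, and write $r(\psi)=m(\psi)/m_k(\psi)$. Then $a=r(\psi)/2$ and $b=\Lambda r(\psi)$. Each phase subtracts $\theta\tau_+/2+\theta\tau_-/2$ from $\theta$. In particular $0\le\theta\le\psi$, so $b\,m_k(\theta)\le\Lambda m(\psi)\le\Lambda$.

Let $\psi_+$ and $\psi_-$ be the sums over the phases of $\theta\tau_+/2$ and $\theta\tau_-/2$, and let $\theta^{\rm out}$ be the new piece. Then
\[
\psi=\theta^{\rm out}+\psi_++\psi_-,
\]
and the next pass starts from $\psi_-$. If $\psi\le\theta_0$ before the pass, then $\psi_-\le\theta_0-\theta^{\rm out}$. So $0\le\psi\le\theta_0$ holds between passes, and the $\theta_j$ remain gates that sum to $1$. By (\ref{eq:marks}) and linearity,
\begin{align}
\label{eq:piles}
m_k(\psi_+)\le\frac{m(\psi_+)}b\le\frac{m(\psi)}b=\frac{m_k(\psi)}\Lambda,\qquad m(\psi_-)\le\frac{r(\psi)}2\,m_k(\psi_-).
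\end{align}
If $m(\psi_-)>0$, the second inequality shows that $m_k(\psi_-)>0$ and $r(\psi_-)\le r(\psi)/2$.

The first pass of an epoch has $r\le K$ by the choice of leader, and every pass has $r\ge1$. An epoch therefore has at most $\lfloor\log_2K\rfloor+1=\Lambda/2$ passes, which gives $M\le\bar M$. Let $\theta_0$ denote the leftover gate at the start of an epoch. By the first inequality in (\ref{eq:piles}), the gates $\psi_+$ of this epoch have total $m_k$-mass at most $m_k(\theta_0)/2$. The last gate $\psi_-$ has mass zero. Hence the new pieces have total mass at least $m_k(\theta_0)/2\ge m(\theta_0)/(2K)$. After $E$ epochs, the leftover mass is at most $(1-\frac1{2K})^E\le\rho$.
\end{proof}

\begin{lem}[{\bf One Call of \bal}]
\label{lem:balance}
Suppose that $N\succ0$, $bS_k(\theta)\preceq N$, $S(\theta)\preceq2N$ and $b\,m_k(\theta)\le\Lambda$. With probability at least $1-\delta/(J\bar M)$, Algorithm \ref{alg:balance} returns $\tau_0$ such that $Q_i(\theta\tau_0)\preceq\eta N$ for $i=1,2$.
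\end{lem}
\begin{proof}
Define the signed measures $\nu_1=\mu-b\mu_k$ and $\nu_2=a\mu_k-\mu$, so that $Q_i(\theta')=\int\theta'\,xx^\top\dd\nu_i$ for every gate $\theta'$. Since $a<b$, both satisfy $|\nu_i|\le\bar\nu\coloneqq\mu+b\mu_k$. The hypotheses give
\begin{align}
\label{eq:width}
\int\theta\,xx^\top\dd\bar\nu\preceq3N,\qquad\int\theta\dd\bar\nu\le1+\Lambda .
\end{align}
Fix $i\in\{1,2\}$ and an iteration $t$, and let $\Ebb_t$ denote expectation conditional on the earlier iterations. Put
\[
W^t=e^{hZ_i^t},\qquad D^t=N^{-1/2}Q_i(\theta\chi_0^t)N^{-1/2},\qquad q(x)=x^\top N^{-1/2}W^tN^{-1/2}x .
\]
The matrix $W^t$ and the function $q$ are determined by the earlier iterations, and $Z_i^{t+1}=Z_i^t+D^t$. By (\ref{eq:width}),
\begin{align}
\label{eq:width2}
\|D^t\|\le3,\qquad\int\theta q\dd\bar\nu\le3\tr W^t .
\end{align}

{\em Step 1: the embedding approximates $q$.} Fix $x\in\mathbb B$, and let $\hat q=\frac1s\sum_u\ip{v_{i,u}}x^2$ and $\tilde q=\frac1s\sum_u\ip{\tilde v_{i,u}}x^2$. Lemma \ref{lem:sketch} with $z=(W^t)^{1/2}N^{-1/2}x$ gives $\Ebb_t\hat q=q(x)$ and $\Ebb_t|\hat q-q(x)|\le hq(x)$. Since $\|\tilde v_{i,u}-v_{i,u}\|\le h$,
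\[
\big|\ip{\tilde v_{i,u}}x^2-\ip{v_{i,u}}x^2\big|\le2h|\ip{v_{i,u}}x|+h^2\le h\ip{v_{i,u}}x^2+1 .
\]
Thus $|\tilde q-\hat q|\le h\hat q+1$. The definition of $\lfloor\cdot\rfloor_h$ gives $|\phi_i(x)-\tilde q|\le h\tilde q+1\le2h\hat q+2$. Adding the three errors, we obtain
\begin{align}
\label{eq:embed}
\Ebb_t|\phi_i(x)-q(x)|\le4hq(x)+3 .
\end{align}

{\em Step 2: balanced cells cause no violation.} The function $\phi_i$ is a nonnegative constant on each cell, and every balanced cell $c$ has $\int\theta\mathbf 1_c\dd\nu_i\le0$. Hence $\int\theta\chi_0^t\phi_i\dd\nu_i\le0$, and for every outcome of the probes,
\[
\tr(W^tD^t)=\int\theta\chi_0^t\,q\dd\nu_i\le\int\theta\chi_0^t\,(q-\phi_i)\dd\nu_i\le\int\theta\,|q-\phi_i|\dd\bar\nu .
\]
The last expression does not involve $\chi_0^t$, so the dependence of the marks on the probes is harmless. By (\ref{eq:width}), (\ref{eq:width2}) and (\ref{eq:embed}),
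\begin{align}
\label{eq:response}
\Ebb_t\tr(W^tD^t)\le12h\tr W^t+3(1+\Lambda).
\end{align}

{\em Step 3: the potential grows slowly.} Since $\|hD^t\|\le3h\le1$, we have $e^{hD^t}\preceq I+hD^t+9h^2I$. Lemma \ref{lem:gt} and (\ref{eq:response}) give
\[
\Ebb_t\tr W^{t+1}\le(1+9h^2)\tr W^t+h\,\Ebb_t\tr(W^tD^t)\le(1+21h^2)\tr W^t+1,
\]
where we used $3h(1+\Lambda)\le1$. As $\tr W^1=d$, it follows that $\Ebb\tr W^{T+1}\le(d+T)e^{21h^2T}$. By Markov's inequality and $\eta=22h$,
\[
\Pr\big[\lambda_{\max}(Z_i^{T+1})>\eta T\big]\le(d+T)e^{21h^2T-h\eta T}=(d+T)e^{-h^2T}\le\frac\delta{2J\bar M}.
\]
By linearity, $Z_i^{T+1}/T=N^{-1/2}Q_i(\theta\tau_0)N^{-1/2}$. A union bound over $i$ completes the proof.
\end{proof}

\begin{lem}[{\bf One Pass}]
\label{lem:pass}
Conditional on any history before a pass, the piece produced by that pass satisfies (\ref{eq:sandwich}) with probability at least $1-\delta/\bar M$.
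\end{lem}
\begin{proof}
Let $\theta^p$ be the gate after $p$ phases, so that $\theta^0=\psi$, and let $N^p=bS_k(\theta^p)+2^{-p}I$. We show by induction that, except with probability $p\delta/(J\bar M)$,
\begin{align}
\label{eq:inv}
Q_i(\theta^p)\preceq2^{-p}I+p\eta N^p\qquad\text{for } i=1,2 .
\end{align}
For $p=0$, we have $Q_1(\psi)\preceq m(\psi)I\preceq I$ and $Q_2(\psi)\preceq a\,m_k(\psi)I=\frac12m(\psi)I\preceq I$.

Suppose that (\ref{eq:inv}) holds for some $p\le J$. Since $p\eta\le1$,
\begin{align}
\label{eq:promise}
S(\theta^p)=Q_1(\theta^p)+bS_k(\theta^p)\preceq(1+p\eta)N^p\preceq2N^p .
\end{align}
Together with Lemma \ref{lem:mass}, this verifies the hypotheses of Lemma \ref{lem:balance}. So if $p<J$, then except with probability $\delta/(J\bar M)$ we have $Q_i(\theta^p\tau_0)\preceq\eta N^p$. The next gate is $\theta^{p+1}=\frac12\theta^p+\frac12\theta^p\tau_0$. It satisfies $\theta^{p+1}\ge\theta^p/2$ pointwise, and hence $N^{p+1}\succeq N^p/2$. Therefore
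\[
Q_i(\theta^{p+1})=\tfrac12Q_i(\theta^p)+\tfrac12Q_i(\theta^p\tau_0)\preceq2^{-p-1}I+(p+1)\eta\,\frac{N^p}2\preceq2^{-p-1}I+(p+1)\eta N^{p+1},
\]
which completes the induction.

Now take $p=J$, so that $2^{-J}=\lambda$ and $N^J$ is the matrix recorded in Step 10. By (\ref{eq:promise}) and $\lambda I\preceq N^J$, we have $S(\theta^J)+2\lambda I\preceq4N^J$. For the lower bound, use (\ref{eq:inv}) with $i=2$, together with $a/b=1/(2\Lambda)$ and $J\eta=1/(4\Lambda)$:
\[
S(\theta^J)+2\lambda I\succeq aS_k(\theta^J)+\lambda I-J\eta N^J\succeq\Big(\frac ab-J\eta\Big)N^J=\frac{N^J}{4\Lambda}.\qedhere
\]
\end{proof}

\begin{lem}[{\bf Communication}]
\label{lem:cost}
Steps 1--12 of Algorithm \ref{alg:main} can be implemented within the bounds on bits, rounds and description length stated in Theorem \ref{thm:partition}.
\end{lem}
\begin{proof}
Call a quantity {\em small} if it is bounded by a fixed polynomial in $J$ and $\log(dn/(\rho\delta))$. Since $K\le d$, the quantities $\Lambda$, $1/h$, $s$, $T$ and $\bar M/K$ are small. In total there are at most $\bar MJT$ iterations of \bal, which is $K$ times a small number. We bound the cost of one iteration.

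{\em Probes.} Let $Y=\sum_{t'<t}Q_i(\theta\chi_0^{t'})$. The gates are public, so $Y=\sum_{k'}Y_{k'}$, where client $k'$ knows $Y_{k'}$. By Lemma \ref{lem:mass}, $\sum_{k'}\|Y_{k'}\|\le T(1+\Lambda)$. Also $\|N^{-1}\|\le2^J$. Expanding the exponential gives
\[
v_{i,u}=\sum_{l\ge0}\xi_l,\qquad\xi_0=N^{-1/2}g_u,\qquad\xi_l=\frac h{2l}N^{-1}Y\xi_{l-1}.
\]
Under the hypotheses of Lemma \ref{lem:balance}, we have $\|Z_i^t\|\le3T$ whatever the earlier marks were. Hence $\|\xi_l\|\le2^{J/2}\sqrt d\,(3hT/2)^l/l!$, which is at most $2^{J/2}\sqrt d\,2^{-l}$ for $l\ge9hT$. Truncating the series after a small number $l_0=\Oo(hT+J+\log(d/h))$ of terms therefore causes error at most $h/2$.

Each term takes two rounds and $\Oo(K)$ vector messages. The server sends $\xi_{l-1}$ to all clients and adds their replies $Y_{k'}\xi_{l-1}$. It sends the sum to the leader, who returns $\xi_l$. Let the clients round every vector they send to a common grid, with Euclidean error at most $\zeta$. Put $G=2^JT(1+\Lambda)\ge2$. The error $\varepsilon_l$ in the $l$-th term obeys
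\[
\varepsilon_0\le\zeta,\qquad\varepsilon_l\le G\varepsilon_{l-1}+G(K+1)\zeta .
\]
The errors of all terms thus sum to at most $(l_0+1)(K+1)G^{l_0+2}\zeta$. This is at most $h/2$ for a choice of $\zeta$ with $\log(1/\zeta)$ small.

In every execution, even if the hypotheses of Lemma \ref{lem:balance} fail, all of these vectors have norm at most $\sqrt d\,G^{\Oo(l_0)}$. Each coordinate is therefore sent with a small number of bits. The server adds the terms, which lie on the grid, and broadcasts the sum $\tilde v_{i,u}$. The $2s$ probes cost $Kd$ times a small number of bits, and a small number of rounds.

{\em Histograms and marks.} By the same norm bound, each $\phi_i$ takes values in a fixed set of size $\Oo(h^{-1}(l_0\log G+\log d))$. So the number of cells is small. A phase multiplies the common denominator of the gate values by at most $2T$, and sums and differences of gates do not increase it. Every mass is thus an integer multiple of $n^{-1}(2T)^{-J\bar M}$, and can be sent exactly with $K$ times a small number of bits. The histograms of all clients cost $K^2\le Kd$ times a small number of bits. The same bound covers the marks, the masses used in Algorithm \ref{alg:main}, and the thresholds $a,b$.

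{\em Description.} The gates are determined by the rounded probes, the marks, and the number of passes in each epoch. These take $d$ times a small number of bits per iteration. They are known to all parties, so the gates are public.

Multiplying by the number of iterations gives the three bounds.
\end{proof}

Theorem \ref{thm:partition} follows from Lemmas \ref{lem:mass} and \ref{lem:cost}, and from Lemma \ref{lem:pass} with a union bound over the at most $\bar M$ passes. \qed

\section{Proofs of Theorem \ref{thm:main} and its corollaries}
\label{app:main}
Condition on the event of Theorem \ref{thm:partition}. We first bound the cost of fitting one piece.

\begin{lem}[{\bf Fitting One Piece}]
\label{lem:solve}
For each $j\ge1$, running $\Ot(\beta/\alpha)$ iterations of (\ref{eq:pgd}) with $\Ot(1)$ bits per transmitted coordinate yields $w_j$ such that
\begin{align}
\label{eq:solve}
\|\nabla F_j(w_j)\|\,\big(R+\|w_j\|\big)\le\frac\epsilon{3\bar M}.
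\end{align}
\end{lem}
\begin{proof}
Let $N=N_j$ and $\|w\|_N^2=w^\top Nw$. By Assumption \ref{ass:curv}, $F_j$ is $\alpha$-strongly convex and $\beta$-smooth in the norm defined by $S(\theta_j)+2\lambda I$. By (\ref{eq:sandwich}), it is $\frac\alpha{4\Lambda}$-strongly convex and $4\beta$-smooth in $\|\cdot\|_N$. Put $\kappa=16\Lambda\beta/\alpha$. The update map in (\ref{eq:pgd}) is the gradient, in the inner product defined by $N$, of $\frac12\|w\|_N^2-F_j(w)/(4\beta)$. This function is convex and $(1-1/\kappa)$-smooth. The map is therefore a $(1-1/\kappa)$-contraction in $\|\cdot\|_N$, and its fixed point is the minimizer $w_j^*$ of $F_j$.

If rounding perturbs each update by at most $\zeta$ in $\|\cdot\|_N$, the iterate $w^t$ satisfies
\[
\|w^t-w_j^*\|_N\le e^{-t/\kappa}\|w_j^*\|_N+\kappa\zeta .
\]
Lemma \ref{lem:mass} gives $\lambda I\preceq N\preceq(\Lambda+1)I$. From $\ell\ge0$ and $F_j(0)\le1$ we get $\|w_j^*\|\le(\alpha\lambda)^{-1/2}$. The gradient $\nabla F_j$ is $3\beta$-Lipschitz in the Euclidean norm. So (\ref{eq:solve}) holds for $w_j=w^t$ as soon as
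\[
\|w^t-w_j^*\|\le\frac\epsilon{9\beta\bar M\big(R+(\alpha\lambda)^{-1/2}+1\big)} .
\]
This is achieved with $t=\Ot(\kappa)$ and $\log(1/\zeta)=\Ot(1)$.

It remains to bound the message lengths. If the clients' gradients and the leader's new iterate are rounded with Euclidean error $\zeta'$, the update is perturbed by at most $\sqrt{\Lambda+1}\,(K/\lambda+1)\zeta'$ in $\|\cdot\|_N$. So $\log(1/\zeta')=\Ot(1)$ suffices. The iterates have norm at most $2^{\Ot(1)}$ by the contraction bound. So do the gradients, because a nonnegative $\beta$-smooth loss with $\ell(0,y)\le1$ satisfies $|\partial_z\ell(z,y)|\le\sqrt{2\beta}+\beta|z|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $w$ with $\|w\|\le R$, and define
\[
\Psi(z;x,y)\coloneqq\ell(z,y)+\frac\alpha2\big(z-f_w(x)\big)^2,
\]
which is convex in $z$. For $j\ge1$, Assumption \ref{ass:curv} gives
\[
F_j(w)\ge F_j(w_j)+\ip{\nabla F_j(w_j)}{w-w_j}+\frac\alpha2\int\theta_j\,(f_{w_j}-f_w)^2\dd\mu .
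\]
We use (\ref{eq:solve}) and the bound $\alpha\lambda\|w\|^2\le\lambda R^2\le\epsilon/(3\bar M)$ to obtain
\begin{align}
\label{eq:piece}
\int\theta_j\,\Psi(f_{w_j}(x);x,y)\dd\mu\le\int\theta_j\,\ell(f_w(x),y)\dd\mu+\frac{2\epsilon}{3\bar M}.
\end{align}
For the leftover gate, put $w_0=0$. Then
\begin{align}
\label{eq:left}
\int\theta_0\,\Psi(f_{w_0}(x);x,y)\dd\mu\le\rho\Big(1+\frac{R^2}2\Big)\le\frac\epsilon3 .
\end{align}
At every $x$, the value $f(x)=\sum_{j=0}^M\theta_j(x)f_{w_j}(x)$ is a convex combination. Jensen's inequality, (\ref{eq:piece}), (\ref{eq:left}) and $\ell\ge0$ give
\[
\int\Psi(f(x);x,y)\dd\mu\le\sum_{j=0}^M\int\theta_j\,\Psi(f_{w_j}(x);x,y)\dd\mu\le L(f_w)+\epsilon ,
\]
which is (\ref{eq:main}).

For the chosen $\rho$ and $J$, the polynomial $P$ of Theorem \ref{thm:partition} is $\Ot(1)$, and $\bar M=\Ot(K)$. The pieces are fitted in parallel. By Lemma \ref{lem:solve}, this takes $\Ot(\beta/\alpha)$ rounds and $\bar M\cdot\Ot(Kd\beta/\alpha)$ bits. If a message would exceed its prescribed length, the protocol stops and outputs $0$. This can happen only outside the event of Theorem \ref{thm:partition}, and it makes the cost bounds hold in every execution. Finally, the gates and the vectors $w_j$ together take $\Ot(Kd)$ bits.
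\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lip}]
The Moreau envelope $\ell_\epsilon(z,y)=\inf_{z'}\{\ell(z',y)+(z-z')^2/(2\epsilon)\}$ is nonnegative, convex and $(1/\epsilon)$-smooth. Because $\ell$ is $1$-Lipschitz, it satisfies $\ell-\epsilon/2\le\ell_\epsilon\le\ell$. Let $\alpha=\epsilon/B^2$ and $\tilde\ell(z,y)=\ell_\epsilon(z,y)+\alpha z^2/2$. This loss satisfies Assumptions \ref{ass:norm} and \ref{ass:curv} with $\beta=2/\epsilon$. Apply Theorem \ref{thm:main} to $\tilde\ell$, and let $\tilde L$ be the corresponding average loss. For every $w$ as in the statement,
\[
L(f)\le\tilde L(f)+\frac\epsilon2\le\tilde L(f_w)+\frac{3\epsilon}2\le L(f_w)+\frac{\alpha B^2}2+\frac{3\epsilon}2=L(f_w)+2\epsilon .
\]
The bit complexity follows from $\beta/\alpha=2B^2/\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pop}]
The clipped output belongs to a family $\mathcal F$ of at most $2^\Gamma$ functions from $\mathbb B$ to $[-1,1]$, where $\Gamma=\Ot(Kd)$. This family depends only on the parameters, and not on the data. For $g\in\mathcal F$, define
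\[
Y_g\coloneqq\ell(g(x),y)-\ell(f_w(x),y)+\tfrac12\big(g(x)-f_w(x)\big)^2=\big(g(x)-f_w(x)\big)\big(g(x)-y\big),
\]
and let $V_g=\Ebb_{\mathcal D}(g-f_w)^2$. Both $y$ and $f_w(x)$ lie in $[-1,1]$, so clipping does not increase the distance from $f(x)$ to either of them. Hence (\ref{eq:main}) with $\alpha=1$ gives $\int Y_{\bar f}\dd\mu\le1/n$ with probability at least $1-\delta$.

We have $|Y_g|\le2|g-f_w|\le4$. Apply Lemma \ref{lem:bern} with $c=8$, $v=4V_g$ and $t=\Gamma\ln2+\ln(1/\delta)$, and take a union bound over $\mathcal F$. With probability at least $1-\delta$, every $g\in\mathcal F$ satisfies
\[
\Ebb_{\mathcal D}Y_g-\int Y_g\dd\mu\le\sqrt{\frac{8V_gt}n}+\frac{16t}{3n}\le\frac{V_g}2+\frac{10t}n .
\]
Since $\Ebb_{\mathcal D}Y_g-V_g/2=L_{\mathcal D}(g)-L_{\mathcal D}(f_w)$, taking $g=\bar f$ gives
\[
L_{\mathcal D}(\bar f)-L_{\mathcal D}(f_w)\le\frac{1+10t}n=\Ot\Big(\frac{Kd}n\Big).\qedhere
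\]
\end{proof}

\end{document}
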